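# Sharp Wasserstein Convergence of ODE-Based Samplers in Decentralized Diffusion Models via Stepwise Recoupling

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized diffusion model generates samples by letting a router draw one of $L$ local experts at every step of an ODE solver. Tang et al. (2026) bounded the Wasserstein-2 error of the resulting $N$-step Euler sampler by $O(N^{-1/2}+\varepsilon)$, where $\varepsilon$ is the error of the networks. We prove that the same sampler, under the same assumptions, has error $O(N^{-1}+\varepsilon)$, and that this rate is optimal. Its trajectories do deviate from the probability flow by order $N^{-1/2}$, so the improvement cannot come from a trajectory bound. More generally, random routing puts no limit on the order of convergence: running a Runge–Kutta method of order $n$ on the selected expert gives error $O(N^{-n}+\varepsilon)$, with constants independent of the dimension. For Lipschitz networks, the first-order bound also holds when the errors are measured by the training losses.

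## 1 Introduction

Diffusion and flow matching models are commonly sampled by integrating a probability flow ODE [1, 2]. Decentralized diffusion models [3] divide the data into $L$ parts and train one expert on each. The global velocity is the average of the expert velocities under the posterior probabilities of the parts, which a router estimates. To avoid evaluating all $L$ experts, one can draw a single expert from the router at each step.

Tang, Xue, Wang, Zhang and Yin [4] analyzed this randomly routed sampler. For bounded data and uniformly accurate networks, their main theorem gives

$$W_2(\hat\mu_N,p_\delta)=O(N^{-1/2}+\varepsilon),\tag{1}$$

where $\hat\mu_N$ is the output law and $p_\delta$ is the noised data law at the stopping time $\delta$. The term $N^{-1/2}$ comes from the random choices of expert, which they treat as martingale noise along a trajectory. Euler's method with the averaged velocity has order one, so (1) suggests that using one expert per step squares the number of steps required. *Does random routing really lower the order of convergence in distribution?*

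We show that it does not. Our contributions are as follows.

- **Optimal rate for the Euler sampler.** We improve (1) to $O(N^{-1}+\varepsilon)$, with no change to the algorithm or the assumptions (Theorem 1). For data of radius $R$ and final noise level $\sigma_\delta$, the exponential factor in the bound becomes $\exp(CR^2\sigma_\delta^{-2})$. The constants in [4] include a factor $\exp(R^4\sigma_\delta^{-8})$.
- **Every order, in every dimension.** Routed Runge–Kutta samplers of order $n$ have error $O(N^{-n}+\varepsilon)$. The discretization term depends on neither the dimension nor $L$, and the networks need not be continuous (Theorem 2).
- **Guarantees from training losses.** For Lipschitz networks, uniform errors can be replaced by the router's excess cross-entropy and each expert's excess regression loss on its own data (Theorem 3).
- **Lower bounds.** The Euler rate is optimal, the router error must be amplified by a factor proportional to $L$ and exponential in the signal-to-noise ratio, and the trajectory error cannot beat $N^{-1/2}$ (Theorem 4).

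The proof begins with the observation that drawing an exact expert from the exact posterior and following its flow preserves the marginals. The difficulty is stability. If the sampler is at distance $W$ from the correct law, a fraction of order $W$ of its labels are wrong. A direct coupling then charges $h\sqrt W$ for a step of length $h$. We show that the cost in distribution is only of order $hW$, and we choose a new optimal coupling after each step.

## 2 Related Work

### 2.1 Convergence of SDE-based Samplers

Stochastic diffusion samplers have polynomial guarantees under $L^2$ score error [5, 6]. For SDEs, the Wasserstein error of the marginals can be much smaller than the trajectory error. This is known for the Euler scheme of an elliptic diffusion [7], and Paulin and Whalley [8] and Xiong and Rao [9] prove first-order Wasserstein bounds for Langevin algorithms with noisy gradients. Those dynamics inject Gaussian noise. The routed sampler injects none after initialization.

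### 2.2 Convergence of ODE-based Samplers

For a single deterministic velocity field, Wasserstein bounds are available for log-concave data [10] and, for Euler and Heun steps, for compactly supported data [11]. Huang, Huang and Lin [12] treat Runge–Kutta methods in total variation, assuming bounded derivatives of the learned score.

Closest to our setting, Vardanyan and Dalalyan [13] allow randomized score estimates. For both their Euler and their Heun scheme, the centered error contributes a term of order $N^{-1/2}\log N$. Their noise model is more general than routing noise. We use the structure of routing noise to remove this term entirely.

### 2.3 Decentralized Diffusion Models

The architecture and the velocity decomposition are due to McAllister et al. [3]. Villagra et al. [14] give a conditional convergence argument for deterministic routing rules, and Li [15] fixes one expert for the whole trajectory. For routing that is redrawn at every step, (1) is the best Wasserstein bound known to us.

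The marginal preservation in our Lemma 1(c) is elementary. Its extreme case, in which each expert is a single data point, underlies hierarchical rectified flow [16]. Our other main tool is Peyre's comparison of $W_2$ with a negative Sobolev norm [17].

## 3 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$, and $\varphi$ for the density of $\xi\sim\mathcal N(0,I_d)$.

### 3.1 Mixture Representation and Velocity Fields

The data law is $p_0=\sum_{l=1}^L\pi_lp_0^l$, with $\pi_l>0$, supported in the ball of radius $R$. For $t\in[0,1]$ put $x_t=\alpha_tx_0+\sigma_t\xi$, where $\sigma_t^2=1-\alpha_t^2$. Let $p_t$ and $p_t^l$ be the laws of $x_t$ when $x_0\sim p_0$ and $x_0\sim p_0^l$. The exact router and the exact experts are

$$a^l(x,t)=\frac{\pi_lp_t^l(x)}{p_t(x)},\qquad y^l(x,t)=\mathbb E[x_0\mid x_t=x,\ l].$$

In reverse time $\tau=1-t$, expert $l$ has velocity

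$$\tilde v^l(x,\tau)=-\frac{\dot\alpha_t}{\sigma_t^2}\big(y^l(x,t)-\alpha_tx\big).\tag{2}$$

The reference trajectory solves $\dot X=\sum_la^l\tilde v^l$ with $X(0)=\xi$. At $T_\delta=1-\delta$ it has law $p_\delta$.

The networks are measurable functions $a_\phi$ and $y_\theta^l$, where $a_\phi$ takes values in the probability simplex. Replacing $y^l$ by $y^l_\theta$ in (2) defines $\tilde v_\theta^l$.

### 3.2 Normalized Variables

Set

$$z=\frac{x}{\sigma_t},\qquad s=\frac{R\alpha_t}{\sigma_t},\qquad \rho=\frac{R\alpha_\delta}{\sigma_\delta},\qquad\kappa=1+\rho .$$

During sampling, $s$ increases from $0$ to $\rho$. Let $\nu$ and $\nu^l$ be the laws of $U=x_0/R$ under $p_0$ and $p_0^l$. Let $q_s$ and $q_s^l$ be the corresponding densities of $sU+\xi$. Posterior averages are

$$\langle F\rangle^l_{s,z}=\frac{\int F(u)\,e^{su\cdot z-s^2|u|^2/2}\,\nu^l(du)}{\int e^{su\cdot z-s^2|u|^2/2}\,\nu^l(du)}.\tag{3}$$

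The normalized expert is $m_s^l(z)=\langle u\rangle_{s,z}^l=y^l(x,t)/R$, and the normalized router is $a_s^l=\pi_lq_s^l/q_s$. Their learned counterparts are $\hat m_s^l$ and $\hat a_s$. If several times $t\ge\delta$ give the same $s$, any of them may be used. We put $m_s=\sum_la_s^lm_s^l$, the posterior mean under $\nu$.

In these variables, expert $l$ follows $dz/ds=m_s^l(z)$. We denote its flow from time $s$ to time $r$ by $\Phi^l_{s,r}$.

### 3.3 Sampling Dynamics and Algorithms

**Routed Euler sampler.** This is the algorithm of [4]. Put $\Delta\tau=T_\delta/N$, $\tau_k=k\Delta\tau$ and $\hat x_0=\xi$, and iterate

$$\hat l_k\sim a_\phi(\hat x_k,1-\tau_k),\qquad \hat x_{k+1}=\hat x_k+\Delta\tau\,\tilde v_\theta^{\hat l_k}(\hat x_k,\tau_k).\tag{4}$$

The law of $\hat x_N$ is $\hat\mu_N$.

**Routed Runge–Kutta sampler.** Fix an explicit Runge–Kutta method of order $n\ge1$, with coefficients $\beta_{ij}$, weights $\beta_i$ and nodes $\theta_i\in[0,1]$. One step of length $h$ from time $s$ with expert $l$ is

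$$\hat\Psi^l(z)=z+h\sum_i\beta_ig_i,\qquad g_i=\hat m^l_{s+\theta_ih}\Big(z+h\sum_{j<i}\beta_{ij}g_j\Big).\tag{5}$$

We write $\Psi^l$ for the same map with $m^l$ in place of $\hat m^l$.

The sampler takes $h=\rho/N$ and $\hat z_0=\xi$. At time $s_k=kh$ it draws $\hat l_k\sim\hat a_{s_k}(\hat z_k)$ and sets $\hat z_{k+1}=\hat\Psi^{\hat l_k}(\hat z_k)$. All stages of a step therefore use the same expert. The law of $\sigma_\delta\hat z_N$ is $\hat\mu_N^{(n)}$. The one-stage method $\hat\Psi^l(z)=z+h\hat m_s^l(z)$ is a routed form of DDIM [18].

Throughout, $C$ denotes a constant that may change from line to line and depends only on the Runge–Kutta method. For the Euler sampler and for DDIM it is universal.

### 3.4 Choice of Metric

Errors are measured in $W_2$. We use Peyre's inequality [17, Theorem 1]: for probability measures $\mu,\mu'$ on $\mathbb R^d$,

$$W_2(\mu,\mu')\le2\sup\Big\{\Big|\int f\,d(\mu'-\mu)\Big|:\ f\in C^1,\ \int|\nabla f|^2d\mu\le1\Big\}.\tag{6}$$

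By truncation, it suffices to consider bounded $f$.

Probability vectors are compared in the Hellinger distance $H(a,b)=\big(\sum_l(\sqrt{a^l}-\sqrt{b^l})^2\big)^{1/2}$. We use the standard bound $H^2(a,b)\le\mathrm{KL}(a\|b)$ and the elementary inequality

$$b^l\le2a^l+2\big(\sqrt{b^l}-\sqrt{a^l}\big)^2.\tag{7}$$

## 4 Convergence Theory

### 4.1 Assumptions

The first three assumptions are those of [4], except that $p_0$ need not have a density.

**Assumption 1 (Bounded mixture).** The law $p_0=\sum_l\pi_lp_0^l$ is supported in $\{|x|\le R\}$.

**Assumption 2 (Noise schedule).** The function $\alpha\in C^2[0,1]$ is nonincreasing, with $\alpha_0=1$, $\alpha_1=0$, $|\dot\alpha|\le C_{\alpha,1}$ and $|\ddot\alpha|\le C_{\alpha,2}$. The stopping time $\delta\in(0,1)$ satisfies $\sigma_\delta>0$.

**Assumption 3 (Uniform network error).** For all $l$, all $x$ and all $t\in[\delta,1]$,

$$|a_\phi^l-a^l|\le\varepsilon_a\le1,\qquad|y_\theta^l-y^l|\le\varepsilon_y\le1.$$

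Theorem 3 uses the following alternative to Assumption 3.

**Assumption 4 (Training losses).** For all $t\in[\delta,1]$,

$$\sum_l\pi_l\,\mathbb E_{p_t^l}|y_\theta^l-y^l|^2\le\eta_y^2,\qquad\mathbb E_{p_t}\mathrm{KL}(a\|a_\phi)\le\eta_a^2.$$

In addition, $|\hat m_s^l|\le1$, each $\hat m_s^l$ is $K$-Lipschitz, and $H(\hat a_s(z),\hat a_s(z'))\le K|z-z'|$.

The two expectations are the excess risks of denoising regression and of cross-entropy classification. By Lemma 1 below, the exact networks satisfy the regularity conditions with $K=\rho$.

### 4.2 Main Convergence Results

Put $N_0=(C_{\alpha,1}^2+C_{\alpha,2})/\sigma_\delta^4$.

**Theorem 1 (First-Order Convergence of the Routed Euler Sampler).** Under Assumptions 1–3, for every $N\ge1$,

$$W_2(\hat\mu_N,p_\delta)\le C\,e^{C\rho^2+N_0/N}\Big[\varepsilon_y+RL\varepsilon_a+\big(\sqrt d+R^2\big)\frac{N_0}{N}\Big].$$

**Theorem 2 (Dimension-Free Convergence of Every Order).** Under Assumptions 1–3, for every method (5) of order $n$ and every $N\ge1$,

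$$W_2(\hat\mu_N^{(n)},p_\delta)\le C\,e^{C\rho^2}\Big[\varepsilon_y+RL\varepsilon_a+\frac{R}{N^n}\Big].$$

**Theorem 3 (Convergence under Training Losses).** Under Assumptions 1, 2 and 4, for every $N\ge1$, the Euler sampler and routed DDIM satisfy

$$W_2(\hat\mu_N,p_\delta)\le C\,e^{CK\rho+N_0/N}\Big[\eta_y+R\eta_a+\big(\sqrt d+\kappa R^2\big)\frac{N_0}{N}\Big],$$

$$W_2(\hat\mu_N^{(1)},p_\delta)\le C\,e^{CK\rho}\Big[\eta_y+R\eta_a+\frac{R\kappa\rho}{N}\Big].$$

**Theorem 4 (Lower Bounds).**

**(a)** Let $\alpha_t=1-t$ and let the networks be exact. If $p_0$ is supported in a linear subspace of dimension $d'<d$, then

$$W_2(\hat\mu_N,p_\delta)\ge\frac{\sigma_\delta T_\delta^2\sqrt{d-d'}}{2N}.$$

The supremum of the error over data with densities obeys the same bound with $d'=0$.

**(b)** Let $\rho\ge8$, let $L$ be even, and let $0<L\varepsilon_a\le1$. There are two mixtures of densities satisfying Assumption 1, and one family of networks satisfying Assumption 3 for both with $\varepsilon_y=0$, with the following property. Every sampler that accesses the data only through the networks has $W_2$ error at least

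$$\frac{\sigma_\delta}{16}\min\big\{e^{\rho^2/64}L\varepsilon_a,\ \sqrt{L\varepsilon_a}\big\}$$

on one of the two mixtures.

**(c)** Let $\alpha_t=1-t$, let the networks be exact, and suppose that the means of the $p_0^l$ are not all equal. Then

$$\liminf_{N\to\infty}N\,\mathbb E|\hat x_N-X(T_\delta)|^2>0.$$

Parts (a) and (b) show that the rate $N^{-1}+\varepsilon$ in Theorem 1 is optimal, as are its factors $\sqrt d$ and $L$. Part (b) also shows that any bound linear in $\varepsilon_a$ needs a factor exponential in $\rho^2$. Part (c) shows that the trajectory estimate in [4] has the correct order in $N$. Theorem 4 is proved in Appendix C.

## 5 Proof of Main Theorems

We first analyze a single step from $s$ to $s+h$, where $0\le s\le s+h\le\rho$. Write $\Phi^l=\Phi^l_{s,s+h}$ and $\mathcal T^l=\Psi^l-\Phi^l$.

### 5.1 Estimates for Exact Experts

The following lemmas are proved in Appendices A and B.

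**Lemma 1 (Exact Routing).**

(a) $|m_s^l|\le1$ and $0\preceq\nabla m_s^l\preceq sI$.

(b) $H(a_s(z),a_s(z'))\le\frac s2|z-z'|$.

(c) If $Z\sim q_s$ and $l\sim a_s(Z)$, then $\Phi^l_{s,r}(Z)\sim q_r$ for every $r\ge s$.

**Lemma 2 (Local Truncation Error).** Let $\kappa h\le1$. Then $|\mathcal T^l|\le Ch$ everywhere, and $\|\mathcal T^l(Z)\|_2\le Ch(\kappa h)^n$ when $Z$ has law $q_s$ or $q_s^l$.

**Lemma 3 (Comparison Paths).** Let $\kappa h\le1$. There is $c\in\mathbb R^d$ with $|c|\le1$ such that the paths

$$\gamma_r^l(z)=\Phi^l_{s,r}(z)+(s+h-r)c,\qquad r\in[s,s+h],$$

satisfy the following for $Z\sim q_s$ and every measurable $g\ge0$:

$$\mathbb E\sum_la_s^l(Z)\,g(\gamma^l_r(Z))^2\le e^4\int g^2q_{s+h},\tag{8}$$

$$\mathbb E\,g(\gamma_r^l(Z))\le C\Big(\int g^2q_{s+h}\Big)^{1/2}\quad\text{for each }l.\tag{9}$$

The path $\gamma^l$ has speed at most $2$ and ends at $\Phi^l(z)$. Its starting point $z+hc$ does not depend on $l$.

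### 5.2 The Cost of Misrouting

**Proposition 1.** Let $\kappa h\le1$ and $Z\sim q_s$. Let $b$ and $\hat b$ be random probability vectors, arbitrarily correlated with $Z$, such that $\max_l|\hat b^l-b^l|\le\epsilon$ for a constant $\epsilon$. Given $(Z,b,\hat b)$, draw $\hat l\sim\hat b$. Then

$$W_2\big(\mathrm{Law}(\Phi^{\hat l}(Z)),q_{s+h}\big)\le Ch\big(\|H(b,a_s(Z))\|_2+L\epsilon\big).$$

*Proof.* Write $a=a_s(Z)$, $H_l=|\sqrt{b^l}-\sqrt{a^l}|$ and $H=H(b,a)$.

**Step 1: Removing Excess Weight.** Define

$$\zeta^l=(\hat b^l-2a^l-\epsilon)_+,\qquad\zeta=\sum_l\zeta^l,\qquad\tilde b^l=\hat b^l-\zeta^l+\zeta a^l.$$

Then $\tilde b$ is a probability vector. By (7), $\zeta^l\le2H_l^2$, so

$$\zeta\le\min\{1,2H^2\}\le\sqrt2H.$$

A label $\tilde l\sim\tilde b$ can be coupled to $\hat l$ so that the two differ with conditional probability at most $\zeta$. Any two expert flows from $Z$ end within $2h$ of each other. Hence

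$$\|\Phi^{\hat l}(Z)-\Phi^{\tilde l}(Z)\|_2\le3h\|H\|_2.\tag{10}$$

The number $\hat b^l-\zeta^l=\min\{\hat b^l,2a^l+\epsilon\}$ is within $\epsilon$ of $\min\{b^l,2a^l\}$. Factoring a difference of squares gives

$$|\min\{b^l,2a^l\}-a^l|\le(1+\sqrt2)\sqrt{a^l}\,H_l.$$

With $w^l=(1+\sqrt2)H_l+\zeta\sqrt{a^l}$, we obtain

$$|\tilde b^l-a^l|\le\sqrt{a^l}\,w^l+\epsilon,\qquad\Big(\sum_l(w^l)^2\Big)^{1/2}\le4H.\tag{11}$$

**Step 2: A Negative Sobolev Bound.** Let $\tilde\mu$ be the law of $\Phi^{\tilde l}(Z)$. Let $f\in C^1$ be bounded, with $\int|\nabla f|^2q_{s+h}\le1$. By Lemma 1(c) and the identity $\sum_l(\tilde b^l-a^l)=0$,

$$\int f\,d\tilde\mu-\int fq_{s+h}=\mathbb E\sum_l(\tilde b^l-a^l)\big[f(\Phi^l(Z))-f(Z+hc)\big].$$

Integrate $\nabla f$ along $\gamma^l$ and use (11). The absolute value of the last expression is at most

$$2\int_s^{s+h}\mathbb E\sum_l\big(\sqrt{a^l}\,w^l+\epsilon\big)\,|\nabla f(\gamma_r^l(Z))|\,dr.$$

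By Cauchy–Schwarz, (8) and (11), the terms containing $w^l$ contribute at most $8e^2h\|H\|_2$. By (9), the terms containing $\epsilon$ contribute at most $ChL\epsilon$.

Inequality (6) now gives $W_2(\tilde\mu,q_{s+h})\le Ch(\|H\|_2+L\epsilon)$. Adding (10) completes the proof. ∎

### 5.3 Distribution-Level Analysis: The One-Step Recursion

**Proposition 2.** Let $Y$ have a finite second moment. Draw $\hat l\sim\hat a_s(Y)$, and put

$$W=W_2(\mathrm{Law}(Y),q_s),\qquad W^+=W_2(\mathrm{Law}(\hat\Psi^{\hat l}(Y)),q_{s+h}).$$

Under Assumption 3,

$$W^+\le(1+C\rho h)W+Ch\big(\varepsilon_y/R+L\varepsilon_a+(\kappa h)^n\big).\tag{12}$$

Under Assumption 4, the one-stage method satisfies

$$W^+\le(1+CKh)W+Ch\big(\eta_y/R+\eta_a+\kappa h\big).\tag{13}$$

*Proof.* We have $W_2(q_s,q_{s+h})\le h$. Also, one step moves a point by at most $Ch(1+\varepsilon_y/R)$ under Assumption 3, and by at most $h$ under Assumption 4. This proves both bounds when $\kappa h>1$. Assume from now on that $\kappa h\le1$.

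**Step 1: Recoupling.** Choose $Z\sim q_s$ with $\|Y-Z\|_2=W$. Given $(Y,Z)$, draw $\hat l\sim\hat a_s(Y)$ and use this label for both points. The triangle inequality gives

$$W^+\le\underbrace{\|\hat\Psi^{\hat l}(Y)-\Phi^{\hat l}(Z)\|_2}_{\text{error within one expert}}+\underbrace{W_2\big(\mathrm{Law}(\Phi^{\hat l}(Z)),q_{s+h}\big)}_{\text{misrouting}}.\tag{14}$$

**Step 2: Misrouting under Assumption 3.** Apply Proposition 1 with $b=a_s(Y)$, $\hat b=\hat a_s(Y)$ and $\epsilon=\varepsilon_a$. Lemma 1(b) gives $\|H\|_2\le\rho W/2$, where $H=H(b,a_s(Z))$. The second term of (14) is therefore at most $Ch(\rho W+L\varepsilon_a)$.

**Step 3: Error within One Expert.** Let $D_i$ be the distance between the $i$th stage slopes of $\hat\Psi^l(y)$ and $\Psi^l(z)$. By Assumption 3 and Lemma 1(a),

$$D_i\le\varepsilon_y/R+\rho\Big(|y-z|+h\sum_{j<i}|\beta_{ij}|D_j\Big).$$

Since $\rho h\le1$, induction gives $D_i\le C(\varepsilon_y/R+\rho|y-z|)$. Thus, for every $l$,

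$$|\hat\Psi^l(y)-\Psi^l(z)|\le(1+C\rho h)|y-z|+Ch\varepsilon_y/R.$$

By (7), $\hat b^l\le2a_s^l(Z)+2H_l^2+\varepsilon_a$. Since $a_s^lq_s=\pi_lq_s^l$, Lemma 2 gives

$$\mathbb E|\mathcal T^{\hat l}(Z)|^2\le Ch^2\big[(\kappa h)^{2n}+\|H\|_2^2+L\varepsilon_a(\kappa h)^{2n}\big].$$

Using $\sqrt{1+L\varepsilon_a}\le1+L\varepsilon_a$ and $\kappa h\le1$, we get

$$\|\mathcal T^{\hat l}(Z)\|_2\le Ch\big((\kappa h)^n+\rho W+L\varepsilon_a\big).$$

Substituting these estimates into (14) proves (12).

**Step 4: Training Losses.** Under Assumption 4, take $b=\hat b=\hat a_s(Y)$ and $\epsilon=0$. Comparing $b$ with $\hat a_s(Z)$ and then with $a_s(Z)$ gives $\|H\|_2\le KW+\eta_a$. By Proposition 1, the misrouting term is at most $Ch(KW+\eta_a)$.

For the first term of (14), we have $|\hat\Psi^l(Y)-\hat\Psi^l(Z)|\le(1+Kh)|Y-Z|$. The remaining difference $\mathcal R^l=\hat\Psi^l-\Phi^l$ satisfies both

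$$|\mathcal R^l|\le2h\qquad\text{and}\qquad|\mathcal R^l|\le h|\hat m_s^l-m_s^l|+|\mathcal T^l|.$$

By (7) and Lemma 2,

$$\mathbb E|\mathcal R^{\hat l}(Z)|^2\le2\sum_l\pi_l\,\mathbb E_{q_s^l}|\mathcal R^l|^2+8h^2\|H\|_2^2\le Ch^2\big(\eta_y/R+\kappa h+KW+\eta_a\big)^2.$$

This proves (13). ∎

### 5.4 Global Bounds

Let $W_k=W_2(\mathrm{Law}(\hat z_k),q_{s_k})$. Then $W_0=0$, and the final error is $\sigma_\delta W_N$. Note that $\sigma_\delta\rho\le R$.

**Proof of Theorem 2.** Iterating (12) with $h=\rho/N$ gives

$$W_N\le C\rho\,e^{C\rho^2}\big(\varepsilon_y/R+L\varepsilon_a+(\kappa\rho/N)^n\big).$$

Multiply by $\sigma_\delta$ and use $(\kappa\rho)^n\le Ce^{\rho^2}$. ∎

**Proof of Theorem 1.**

**Step 1: Euler as a Perturbation of DDIM.** Regard $\alpha$, $\sigma$ and $s$ as functions of $\tau$. Primes denote derivatives in $\tau$, and a subscript $k$ denotes evaluation at $\tau_k$. Direct differentiation gives

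$$\sigma'=-\frac{\alpha\alpha'}{\sigma},\qquad\sigma''=-\frac{\alpha\alpha''}{\sigma}-\frac{\alpha'^2}{\sigma^3},\qquad s'=\frac{R\alpha'}{\sigma^3},\qquad s''=\frac{R\alpha''}{\sigma^3}+\frac{3R\alpha\alpha'^2}{\sigma^5}.$$

Hence $\tilde v_\theta^l=(\sigma'/\sigma)x+\sigma s'\hat m_s^l$. With $\hat z_k=\hat x_k/\sigma_k$, the update (4) becomes

$$\hat z_{k+1}=A_k\hat z_k+B_k\hat m_{s_k}^{\hat l_k}(\hat z_k),\qquad A_k=\frac{\sigma_k+\Delta\tau\,\sigma_k'}{\sigma_{k+1}},\qquad B_k=\frac{\Delta\tau\,\sigma_ks_k'}{\sigma_{k+1}}.\tag{15}$$

Put $h_k=s_{k+1}-s_k$ and $\omega=N_0/N$. We have $\sigma\ge\sigma_\delta$ and $\Delta\tau\le1/N$, and the boundary values of $\alpha$ force $C_{\alpha,1}\ge1$. Taylor's formula then yields

$$|A_k-1|\le\frac\omega N,\qquad|B_k-h_k|\le\frac{3R\omega}{\sigma_\delta N},\qquad0\le h_k\le R\omega.\tag{16}$$

For the middle bound, we used $|\Delta\tau s_k'-h_k|\le\frac32R\omega/(\sigma_\delta N)$ and $|B_k-\Delta\tau s_k'|\le RC_{\alpha,1}^2\Delta\tau^2/\sigma_\delta^5$.

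**Step 2: Summation.** The update (15) differs from a DDIM step of length $h_k$ by

$$(A_k-1)\hat z_k+(B_k-h_k)\hat m^{\hat l_k}_{s_k}(\hat z_k).$$

We have $\|\hat z_k\|_2\le W_k+\sqrt d+\rho$ and $|\hat m|\le1+\varepsilon_y/R$. By (12) with $n=1$ and by (16),

$$W_{k+1}\le\Big(1+C\rho h_k+\frac\omega N\Big)W_k+Ch_k\Big(\frac{\varepsilon_y}R+L\varepsilon_a+\kappa R\omega\Big)+\frac\omega N\Big(\sqrt d+\rho+\frac{3(R+\varepsilon_y)}{\sigma_\delta}\Big).$$

Since $\sum_kh_k=\rho$, iteration gives

$$\sigma_\delta W_N\le Ce^{C\rho^2+\omega}\big[\varepsilon_y+RL\varepsilon_a+\omega\big(\kappa R^2+\sqrt d+R+\varepsilon_y\big)\big].$$

Finally, use $\varepsilon_y\le1$, $R\le1+R^2$ and $\kappa\le Ce^{\rho^2}$. ∎

**Proof of Theorem 3.** Repeat the two iterations with (13) in place of (12), now using $|\hat m|\le1$. The factor $e^{C\rho^2}$ becomes $e^{CK\rho}$, and the polynomial factors in $\rho$ are kept. ∎

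## 6 Discussion and Limitations

**Size of the Stability Factor.** The factor $e^{C\rho^2}$ is large at low noise, and all our bounds concern the early-stopped law $p_\delta$. Theorem 4(b) shows that the factor is unavoidable for the router term, up to the constant in the exponent. We do not prove that it is necessary for the discretization term.

**Norms for the Network Error.** Tang et al. ask for guarantees under $L^2$ errors. Theorem 3 provides them for first-order samplers, at the price of Lipschitz networks. Some additional condition is to be expected, since small $L^2$ error alone does not imply Wasserstein convergence even without routing [19].

**Other Routing Rules.** Our proof relies on sampling from an approximate posterior and keeping the expert fixed within a step. It does not establish consistency of top-$k$ routing, or higher order when the expert is redrawn between stages.

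## 7 Conclusion

Random routing displaces individual trajectories by order $N^{-1/2}$, but the distribution of the samples converges at the full order of the solver. The routed Euler sampler has the optimal $W_2$ rate $N^{-1}+\varepsilon$, and routed Runge–Kutta samplers achieve $N^{-n}+\varepsilon$ uniformly in the dimension.

## Appendix A. Properties of Expert Flows

### A.1 Proof of Lemma 1

(a) Differentiating (3) shows that $\nabla m_s^l$ equals $s$ times the posterior covariance of $u$. Both claims follow from $|u|\le1$.

(b) Since $\nabla\log q_s^l=-z+sm_s^l$, we have $\nabla\log a_s^l=s(m_s^l-m_s)$. For a unit vector $v$,

$$\sum_l\big(\partial_v\sqrt{a_s^l}\big)^2=\frac{s^2}4\sum_la_s^l\big(v\cdot(m_s^l-m_s)\big)^2\le\frac{s^2}4.$$

Integrate along the segment from $z$ to $z'$.

(c) Differentiating $q_s^l(z)=\int\varphi(z-su)\,\nu^l(du)$ gives

$$\partial_sq_s^l+\nabla\cdot(q_s^lm_s^l)=0.$$

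The field $m^l$ is smooth, bounded, and Lipschitz in $z$, so its flow carries $q_s^l$ to $q_r^l$. The pair $(l,Z)$ has joint density $\pi_lq_s^l(z)$. Hence $\Phi^l_{s,r}(Z)$ has density $\sum_l\pi_lq_r^l=q_r$. ∎

### A.2 Comparison of Marginals

**Lemma 4.** For every $S>0$ there is $c$ with $|c|\le1$ such that

$$q_r(z)\le e^{2(S^2-r^2)}\,q_S\big(z+(S-r)c\big)\qquad(0\le r\le S,\ z\in\mathbb R^d).$$

*Proof.* Let $Sc$ be a point where $q_S$ attains its maximum. The equation $\nabla q_S(Sc)=0$ says that

$$\int(u-c)\,e^{-S^2|u-c|^2/2}\,\nu(du)=0.\tag{17}$$

Thus $c$ is an average of points in the unit ball, and $|c|\le1$. Fix $w\in\mathbb R^d$ and define

$$M(r)=\int e^{rw\cdot(u-c)}\,e^{-S^2|u-c|^2/2}\,\nu(du).$$

This function is convex, and $M'(0)=0$ by (17). It is therefore nondecreasing on $[0,S]$. Since $|u-c|\le2$,

$$\begin{aligned}q_r(w+rc)&=\varphi(w)\int e^{rw\cdot(u-c)-r^2|u-c|^2/2}\,\nu(du)\\&\le e^{2(S^2-r^2)}\varphi(w)M(r)\le e^{2(S^2-r^2)}\varphi(w)M(S).\end{aligned}$$

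Finally, $\varphi(w)M(S)=q_S(w+Sc)$. Take $w=z-rc$. ∎

### A.3 Dimension-Free Posterior Moments

**Lemma 5.** For each $l$ there is a $1$-Lipschitz function $\Gamma^l\ge\kappa$ with the following properties.

(a) For all $r\in[0,\rho]$, all $z$ and all integers $j\ge1$, we have $\langle|u\cdot z|^j\rangle^l_{r,z}\le C_j\,\Gamma^l(z)^j$, where $C_j$ depends only on $j$.

(b) If $Z$ has law $q_s$ or $q_s^l$ with $s\le\rho$, then $\mathbb Ee^{\lambda\Gamma^l(Z)}\le e^{4\lambda\kappa+\lambda^2/2}$ for all $\lambda\ge0$. In particular, $\mathbb E\,\Gamma^l(Z)^j\le C_j\kappa^j$.

*Proof.* Define

$$G(z)=\frac1{2\kappa}\log\int e^{2\kappa|u\cdot z|}\,\nu^l(du),\qquad\Gamma^l=\kappa+G.$$

The function $G$ is nonnegative and $1$-Lipschitz.

(a) Take $F=e^{\kappa|u\cdot z|}$ in (3). The numerator is at most $e^{2\kappa G(z)}$. Jensen's inequality gives $\int|u\cdot z|\,\nu^l(du)\le G(z)$. A second application shows that the denominator is at least $e^{-\kappa G(z)-\kappa^2/2}$. Therefore

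$$\langle e^{\kappa|u\cdot z|}\rangle^l_{r,z}\le e^{3\kappa\Gamma^l(z)}.$$

For $v\ge0$, the posterior probability of $|u\cdot z|>3\Gamma^l(z)+v$ is thus at most $e^{-v}$. Integrate this tail and use $\Gamma^l\ge1$.

(b) By Jensen's inequality,

$$\mathbb EG(\xi)\le\frac1{2\kappa}\log\big(2e^{2\kappa^2}\big)\le2\kappa.$$

Writing $Z=sU+\xi$, we have $\Gamma^l(Z)\le2\kappa+G(\xi)$. The Gaussian concentration inequality for $1$-Lipschitz functions states that $\mathbb Ee^{\lambda G(\xi)}\le e^{\lambda\mathbb EG(\xi)+\lambda^2/2}$. This proves the exponential bound. Taking $\lambda=1/\kappa$ gives the moments. ∎

### A.4 Proof of Lemma 3

The case $h=0$ is immediate, so let $h>0$. Take $S=s+h$ and choose $c$ from Lemma 4. For $r\in[s,S]$, we have $2(S^2-r^2)\le4\rho h\le4$.

**Step 1: Proof of (8).** If $l\sim a_s(Z)$, then Lemma 1(c) shows that $\gamma_r^l(Z)$ has density $q_r(\cdot-(S-r)c)$. By Lemma 4, this density is at most $e^4q_S$.

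**Step 2: A Density Ratio for a Fixed Expert.** Fix $l$ and $z$, and write $z_r=\Phi^l_{s,r}(z)$ and $\gamma_r=\gamma^l_r(z)$. Both points are within $h$ of $z$. Hence

$$-\frac d{dr}\log q_S(\gamma_r)=\big(\gamma_r-Sm_S(\gamma_r)\big)\cdot\big(m_r^l(z_r)-c\big)\le z\cdot m_r^l(z_r)+|c\cdot z|+2(h+\rho).$$

By Lemma 5(a),

$$z\cdot m_r^l(z_r)\le\langle|u\cdot z_r|\rangle^l_{r,z_r}+h\le C\Gamma^l(z).$$

Lemma 4 gives $q_s(z)\le e^4q_S(\gamma_s)$. Integrating the differential inequality yields

$$\frac{q_s(z)}{q_S(\gamma_r^l(z))}\le\exp\big(4+Ch\Gamma^l(z)+h|c\cdot z|\big).$$

Under $q_s$, the right side has expectation at most $C$. This follows from Cauchy–Schwarz, Lemma 5(b), the bound $\mathbb Ee^{2h|c\cdot Z|}\le2e^{2h\rho+2h^2}$, and $\kappa h\le1$.

**Step 3: Proof of (9).** The map $\gamma_r^l$ is a diffeomorphism. Its Jacobian determinant is at least $1$, by Liouville's formula and $\nabla m^l\succeq0$. Cauchy–Schwarz and a change of variables give

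$$\big(\mathbb E\,g(\gamma_r^l(Z))\big)^2\le\int(g^2q_S)(\gamma_r^l(z))\,dz\cdot\mathbb E\frac{q_s(Z)}{q_S(\gamma_r^l(Z))}\le C\int g^2q_S.\qquad∎$$

## Appendix B. Local Truncation Error

We prove the pointwise estimate

$$|\mathcal T^l(z)|\le Ch\min\big\{1,(h\Gamma^l(z))^n\big\}.\tag{18}$$

Lemma 2 follows from (18) and Lemma 5(b).

The bound $|\mathcal T^l|\le Ch$ holds because $|m^l|\le1$. It remains to consider a point $z$ for which $\Gamma:=\Gamma^l(z)$ satisfies $h\Gamma\le1$.

**Step 1: Derivatives of the Expert.** Let $\ell=ru\cdot z'-r^2|u|^2/2$ be the logarithm of the weight in (3) at the point $(r,z')$. For $r\in[0,\rho]$, its first and second derivatives in unit directions of $\mathbb R^{1+d}$ are bounded by $|u\cdot z'|+3\kappa$. Its higher derivatives vanish. Every directional derivative obeys

$$\partial\langle F\rangle=\langle\partial F\rangle+\langle F\,\partial\ell\rangle-\langle F\rangle\langle\partial\ell\rangle.$$

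A derivative of order $j$ of $m^l=\langle u\rangle$ is therefore a sum of at most $C_j$ products of posterior averages. Each product contains one factor $u$ and at most $j$ factors that are derivatives of $\ell$. By Lemma 5(a), the full derivative in $(r,z')$ has operator norm

$$\|D^jm^l(r,z')\|\le C_j\,\Gamma^l(z')^j.$$

For step lengths $\eta\in[0,h]$, the exact solution and all stage points lie within $Ch$ of $z$, at times in $[s,s+h]$. In this region $\Gamma^l(z')\le C\Gamma$.

Consider a curve $\chi(\eta)$ in this region with $|\chi^{(i)}|\le C\Gamma^{i-1}$ for $1\le i\le j$, where $j\le n+1$. Each term of the chain rule for $(m^l\circ\chi)^{(j)}$ has the form $D^km^l[\chi^{(i_1)},\dots,\chi^{(i_k)}]$ with $i_1+\dots+i_k=j$. Consequently,

$$|(m^l\circ\chi)^{(j)}|\le C\Gamma^j.\tag{19}$$

**Step 2: The Exact Solution.** The curve $\chi(\eta)=(s+\eta,\Phi^l_{s,s+\eta}(z))$ satisfies $\chi'=(1,m^l\circ\chi)$. Induction using (19) gives $|\chi^{(n+1)}|\le C\Gamma^n$.

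**Step 3: The Numerical Solution.** Regard the stage slopes of $\Psi^l(z)$ as functions $g_i(\eta)$ of the step length. If $|g_j^{(k)}|\le C\Gamma^k$ for $0\le k\le n+1$, then $h\Gamma\le1$ implies

$$|(\eta g_j)^{(k)}|\le k|g_j^{(k-1)}|+h|g_j^{(k)}|\le C\Gamma^{k-1}\qquad(1\le k\le n+1).$$

Apply (19) to the curve $\big(s+\theta_i\eta,\ z+\eta\sum_{j<i}\beta_{ij}g_j(\eta)\big)$. By induction on $i$, every stage satisfies $|g_i^{(k)}|\le C\Gamma^k$ for $0\le k\le n+1$. Hence the derivative of order $n+1$ of $z+\eta\sum_i\beta_ig_i(\eta)$ is at most $C\Gamma^n$.

Since the method has order $n$, the exact and numerical solutions have the same Taylor polynomial of degree $n$ at $\eta=0$. Taylor's formula gives (18). ∎

## Appendix C. Proof of the Lower Bounds

### C.1 Proof of Theorem 4(a)

For $\alpha_t=1-t$ we have $\sigma''=-\sigma^{-3}\le-1$. Hence $A_k\ge1+\Delta\tau^2/2$ in (15), and

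$$A:=\prod_kA_k\ge1+\frac{T_\delta^2}{2N}.$$

All experts take values in the subspace supporting $p_0$. On its orthogonal complement, $\hat\mu_N$ therefore projects to $\mathcal N(0,\sigma_\delta^2A^2I)$, while $p_\delta$ projects to $\mathcal N(0,\sigma_\delta^2I)$. These projections are at distance $\sigma_\delta(A-1)\sqrt{d-d'}$, and projection does not increase $W_2$.

For densities, take every component uniform on a ball about the origin whose radius tends to zero. With $N$ fixed, the experts tend to zero uniformly. Thus $\hat\mu_N$ and $p_\delta$ converge in $W_2$ to their counterparts for a point mass at the origin. ∎

### C.2 Proof of Theorem 4(b)

**Step 1: Two Mixtures with the Same Networks.** Let $\nu^+$ have a density supported in $\{|u|\le1,\ u_1\ge\frac12\}$, and let $\nu^-$ be its reflection through the origin. Take half of the components equal to $\nu^+$ and half equal to $\nu^-$. Put $\eta=L\varepsilon_a/2\le\frac12$.

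The first mixture gives each component weight $1/L$. The second gives each copy of $\nu^\pm$ weight $(1\pm\eta)/L$. The two mixtures have the same experts.

Their posterior log-odds for the two signs differ by $\log\frac{1+\eta}{1-\eta}\le3\eta$. The logistic function is $\frac14$-Lipschitz, and each sign is shared equally among $L/2$ labels. The routers therefore differ by at most $2\eta/L=\varepsilon_a$ in every coordinate. So the exact networks of the first mixture satisfy Assumption 3 for both.

**Step 2: Separation of the Targets.** Let $q$, $q'$ and $q^+$ be the normalized densities at $s=\rho$ of the two mixtures and of $\nu^+$. Put $\vartheta=e^{-\rho^2/32}\le e^{-2}$. Since $\rho\ge8$, the Gaussian tail bound gives $q^+(z_1\le2)\le\vartheta$. By symmetry, $q(|z_1|\le2)\le\vartheta$.

For $f(z)=\max\{-1,\min\{1,z_1\}\}$,

$$\int f\,(q'-q)=\eta\int fq^+\ge\eta(1-2\vartheta)\ge\eta/2.$$

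If $|z_1|>2$ and $|z-z'|\le1$, then $f(z)=f(z')$. For all $z$ and $z'$, it follows that

$$|f(z)-f(z')|\le|z-z'|\,\mathbf 1\{|z_1|\le2\}+|z-z'|^2.$$

Taking expectations under an optimal coupling gives $\eta/2\le\sqrt\vartheta\,W+W^2$, where $W=W_2(q,q')$. Hence

$$W\ge\min\Big\{\frac\eta{4\sqrt\vartheta},\frac{\sqrt\eta}2\Big\}\ge\frac18\min\big\{e^{\rho^2/64}L\varepsilon_a,\sqrt{L\varepsilon_a}\big\}.$$

The sampler has the same output law for both mixtures. By the triangle inequality, one of its two errors is at least $\sigma_\delta W/2$. ∎

### C.3 Proof of Theorem 4(c)

In this proof, $C'$ and $c'$ denote positive constants that may depend on everything except $N$, and $N$ is large. Put $Z_k=X(\tau_k)/\sigma_k$ and $E_k=\mathbb E|\hat z_k-Z_k|^2$.

**Step 1: A Lower Recursion.** By (15) and (16), $|\hat z_k|\le C'(1+|\xi|)$. Apply Lemma 2 with $n=1$ to the whole mixture, regarded as a single component. Together with (16), this gives

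$$\mathbb E[\hat z_{k+1}-Z_{k+1}\mid\xi,\hat z_k]=\hat z_k-Z_k+h_k\big(m_{s_k}(\hat z_k)-m_{s_k}(Z_k)\big)+r_k,\qquad\|r_k\|_2\le C'N^{-2}.$$

The map $m_s$ is monotone, since $\nabla m_s\succeq0$. The term containing $h_k$ therefore cannot shorten $\hat z_k-Z_k$.

The conditional variance of the step is $B_k^2V_{s_k}(\hat z_k)$, where $V_s=\sum_la_s^l|m_s^l-m_s|^2$. Consequently,

$$E_{k+1}\ge\big(\sqrt{E_k}-C'N^{-2}\big)_+^2+B_k^2\,\mathbb EV_{s_k}(\hat z_k).\tag{20}$$

**Step 2: Accumulated Routing Variance.** At $s=0$, the function $V_0$ is the variance of the component means of $U$, which is a positive constant. On the event $|\xi|\le1$, all $\hat z_k$ lie in a fixed compact set. By continuity, there is $s_*>0$ such that $\mathbb EV_{s_k}(\hat z_k)\ge c'$ whenever $s_k\le s_*$. This covers at least $c'N$ steps. Since $B_k\ge R\Delta\tau$,

$$\sum_kB_k^2\,\mathbb EV_{s_k}(\hat z_k)\ge c'/N.$$

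Dropping the variance term in (20) shows that $\max_k\sqrt{E_k}\le\sqrt{E_N}+C'/N$. Expanding the square in (20) and summing over $k$ then gives

$$E_N\ge\frac{c'}N-\frac{C'}N\Big(\sqrt{E_N}+\frac{C'}N\Big).$$

It follows that $\liminf_NNE_N>0$. Since $\mathbb E|\hat x_N-X(T_\delta)|^2=\sigma_\delta^2E_N$, the proof is complete. ∎
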